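# EXACT ASYMPTOTICS FOR ROBUST RARE-EVENT ANALYSIS UNDER A MEMORY CONSTRAINT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We maximize the probability that a sum of $n$ inputs reaches $na$, over Markov models of order $k$ within Kullback-Leibler divergence $n\eta$ of an i.i.d. baseline. The cases $k=0$ and $k=n$ are the two formulations of Blanchet, Dolan, and Lam. We ask what each step of memory is worth. When $\eta\to0$ with $n\eta$ bounded away from zero, we find the optimal value up to a factor $1+o(1)$. The result covers every $k\ge1$ for atomless baselines with regular light tails, and $k$ above an explicit multiple of $\log(1/\eta)$ for finitely supported baselines. In the atomless case with $k=o(\log(1/\eta))$ we also find the exact effect of requiring stationarity. For finite support and fixed $k$, we identify the tolerance at which exponential decay is lost. For lattice inputs, this threshold can depend on the Diophantine properties of $a$.

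## 1 INTRODUCTION

A worst-case estimate of a rare-event probability depends on which structural assumptions the modeler keeps. Blanchet, Dolan, and Lam (2014) compare two choices for a random walk. If arbitrary dependence is allowed within a Kullback-Leibler tolerance $n\eta$, where $\eta\to0$ and $n\eta$ is bounded away from zero, the worst-case probability of reaching $na$ is asymptotic to $\eta/I(a)$. Here $I$ is the baseline rate function. If the inputs must be i.i.d., the worst case decays exponentially in their finite-support examples. A modeler will often trust neither extreme, and believe only that the inputs have short memory. How much of the gain from independence does that belief retain?

Several authors have studied robustness to dependence. Lam (2018) approximates the worst-case effect of serial dependence near an i.i.d. model. Li, Sutter, and Kuhn (2021) optimize a stationary expectation over a conditional relative entropy ball of chains on a fixed state space. Eckstein (2019) obtains worst-case large deviations bounds when every transition law stays close to its nominal one, and Atar, Chowdhary, and Dupuis (2015) bound rare-event probabilities through Rényi divergence. These results do not evaluate the worst-case probability as a function of the memory. In most of our regimes its exponential rate is zero, so a finer analysis is needed.

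Our main contribution is to compute this probability up to a factor $1+o(1)$ in the tolerance regime above, for the baselines and memory lengths specified in Theorem 3. For the standard normal baseline and every sequence $k\ge1$, the answer is

$$
\frac{\eta}{a}\,\min\left\{\frac2a,\ \sqrt{\frac{2k}{\log(1/\eta)}}\right\}(1+o(1)).\tag{1}
$$

Thus a first-order Markov assumption improves on the unconstrained bound only by a factor of order $\sqrt{\log(1/\eta)}$. A Markov assumption of order $\log(1/\eta)/I(a)$ gives no asymptotic improvement.

Some of our tools are borrowed. They include the Hölder argument of Janson (2004), synchronizing prefixes (Gilbert 1960), Erlang's method of stages, and balanced words (Lothaire 2002). Rarely entered, long-lived sets of states also drive the prediction lower bounds of Han, Jana, and Wu (2023). The influence of periodic orbits on escape rates is studied by Bunimovich and Yurchenko (2011) and Bonanno, Cristadoro, and Lenci (2022).

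Section 2 states the problem and determines when exponential decay survives. Section 3 proves the exact asymptotics. Section 4 returns to the binomial example of Blanchet, Dolan, and Lam.

## 2 PROBLEM FORMULATION

Let $G$ be a zero-mean law on $\mathbb R$ with right endpoint $M\in(0,\infty]$, and fix $a\in(0,M)$. We make three standing assumptions:

- $\psi(\theta)=\log\int e^{\theta x}dG(x)$ is finite near zero.
- Every point of $(0,M)$ is the mean of an exponential tilt of $G$.
- $G$ either has finite support $\Sigma$ or has no atoms.

Put $I(x)=\sup_\theta\{\theta x-\psi(\theta)\}$, $P=G^n$, and $A_n=\{X_1+\dots+X_n\ge na\}$. We write $R(\cdot\|\cdot)$ for Kullback-Leibler divergence and $\mu(H)$ for the mean of a law $H$.

We call the inputs *letters*, and $W_t=(X_{t-k},\dots,X_{t-1})$ the *context* at time $t$. Let $\mathcal M_k$ consist of the laws $Q$ on $\mathbb R^n$ for which there is a kernel $K$ such that $X_t$ has conditional law $K(W_t,\cdot)$ given the past, for all $t>k$. The law of the first $k$ letters is unrestricted. Our object is

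$$
V_n(k,\eta)=\sup\{Q(A_n):Q\in\mathcal M_k,\ R(Q\|P)\le n\eta\}.
$$

This value is nondecreasing in $k$. The case $k=0$ is the i.i.d. problem, and $k=n$ is the unconstrained one. We write $V_n^{\rm st}(k,\eta)$ for the supremum over stationary chains.

Call $R(K(w,\cdot)\|G)$ the *cost* of a step with context $w$. By the chain rule, $R(Q\|P)$ is the divergence of the first $k$ letters plus the expected total cost of the later steps. For a stationary chain with mean cost $h$, convexity shows that any $j$ consecutive letters have divergence at most $jh$. We also use the entropy inequality

$$
E_Qf\le R(Q\|P)+\log E_Pe^f,\tag{2}
$$

which holds for any pair of laws, and the bound $R(H\|G)\ge I(\mu(H))$, which is an equality for tilts (Dembo and Zeitouni 1998). Positive constants $c,C$ never depend on $n$, $k$ or $Q$, except in Theorem 1, where $k$ is fixed.

For the rest of this section $G$ has finite support. Define

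$$
\ell(x)=-\log G(\{x\}),\qquad L^*=\max\Big\{\int\ell\,dH:\ \mu(H)\ge a\Big\},
$$

where $H$ ranges over laws on $\Sigma$. Since $\int\ell\,dH-R(H\|G)$ is the entropy of $H$, we have $L^*>I(a)$.

A *factor* of a word is a block of consecutive letters. A *cycle* $\Gamma\subset\Sigma^k$ is the set of length-$k$ factors of a $q$-periodic sequence whose $q$ successive such factors are distinct. Let $\mu(\Gamma)$ be the average letter of that sequence. The *escape rate* through $\Gamma$ is

$$
\rho(\Gamma)=-\lim_{n\to\infty}\frac1n\log P(W_t\notin\Gamma\text{ for all }k<t\le n).
$$

Equivalently, $e^{-\rho(\Gamma)}$ is the spectral radius of the baseline transition matrix of contexts, restricted to $\Sigma^k\setminus\Gamma$.

**Theorem 1** Let $G$ have finite support, fix $k\ge1$ and $\eta>0$, and put

$$
\eta_k^*=\min\Big\{I(a),\ \min_{\Gamma:\,\mu(\Gamma)\ge a}\rho(\Gamma)\Big\}.
$$

If $\eta<\eta_k^*$, then $V_n(k,\eta)\le e^{-cn}$ for large $n$. If $\eta>\eta_k^*$, then $\liminf_nV_n^{\rm st}(k,\eta)>0$.

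The size of this threshold has an arithmetic component. Below, $\asymp$ means that the ratio is bounded above and away from zero.

**Theorem 2** Let $G$ have finite support, with letters that differ by integers. Let $x_0$ be the largest of its least likely letters, and put $\xi=a-x_0$. As $k\to\infty$:

1. If $\xi\le0$ or $\xi$ is rational, then $\eta_k^*\asymp e^{-kL^*}$.
2. If $\xi>0$ is badly approximable, then $\eta_k^*\asymp\sqrt k\,e^{-kL^*}$.
3. For Lebesgue-almost every admissible $\xi>0$, we have $\eta_k^*=k^{1/2+o(1)}e^{-kL^*}$.

All three cases occur for a biased coin whose larger outcome is the more likely one. In the third case, the least memory at which tolerance $\eta$ destroys exponential decay is

$$
\frac{\log(1/\eta)+(\frac12+o(1))\log\log(1/\eta)}{L^*}\qquad(\eta\to0).
$$

### 2.1 Proof of Theorem 1

If $\eta>I(a)$, use i.i.d. letters from a tilt with mean slightly above $a$. Suppose instead that $\eta>\rho=\rho(\Gamma)$ for a cycle with $\mu(\Gamma)\ge a$. The restricted transition matrix has an irreducible block with Perron root $e^{-\rho}$ and positive right eigenvector $\phi$. On this block set

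$$
K(w,x)=e^{\rho}\,G(\{x\})\,\phi(w')/\phi(w),
$$

where $w'$ is the next context and $\phi=0$ off the block. The $\phi$ terms telescope, so the stationary chain has mean cost $\rho$. On $\Gamma$, let $K$ follow the cycle deterministically.

Start uniformly on $\Gamma$ with probability $\zeta$, and from the stationary law of the block otherwise. The mean cost is at most $\rho+\zeta\max\ell$, which is below $\eta$ for small $\zeta$. For each $n$, at least one starting point on $\Gamma$ yields $A_n$. Hence $V_n^{\rm st}\ge\zeta/|\Gamma|$.

Conversely, suppose that feasible laws $Q_n$ satisfy $Q_n(A_n)=e^{-o(n)}$ along a subsequence. We may assume that their kernels $K_n$ converge to a kernel $K$. Let $\hat\nu_n$ be the empirical law of the pairs $(W_t,X_t)$, and $\hat\pi_n$ its first marginal. By Azuma's inequality, $|\hat\nu_n(w,x)-\hat\pi_n(w)K_n(w,x)|$ exceeds any fixed positive number with exponentially small probability. So there are paths in $A_n$ along which all these differences tend to zero.

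A limit of $\hat\pi_n$ along those paths is a $K$-invariant law with mean letter at least $a$. A limit of $E_{Q_n}\hat\pi_n$ is a $K$-invariant law with mean cost at most $\eta$. Thus $K$ has a recurrent class with mean letter at least $a$, and a recurrent class with mean cost at most $\eta$.

If these classes coincide, convexity gives $\eta\ge I(a)$. Otherwise they are disjoint. Decomposing the stationary flow of the first class into cycles gives a cycle $\Gamma$ with $\mu(\Gamma)\ge a$. The stationary chain on the second class avoids $\Gamma$ and has divergence at most $n\eta$. Avoidance therefore has $P$-probability at least $e^{-n\eta}$, so $\rho(\Gamma)\le\eta$. In both cases $\eta\ge\eta_k^*$. □

### 2.2 Proof of Theorem 2

The following lemma gives a cheap way to avoid a rare set of words. It is used again in Section 3.

**Lemma 1** Let $u\in\Sigma$, $z\ge1$ and $k>4z$. Let $\mathcal L$ be a set of words that is closed under taking factors and does not contain the run $u^z$. Put $\gamma_{\mathcal L}=G^{k-4z}(\mathcal L\cap\Sigma^{k-4z})$. Define the *guard kernel* to emit $u$ (a *forced* step) if the context has a factor of length $k-z$ in $\mathcal L$, and to draw from $G$ otherwise.

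If this kernel is run from a context ending in $u^z$, then no context ever lies in $\mathcal L$, and each step after the first $z$ is forced with probability at most $(z+1)\gamma_{\mathcal L}$. From the context $u^k$, this bound holds at every step.

*Proof.* Let the initial context end at time $0$. Call $s$ a *hit* if the $k-z$ letters ending at $s$ form a word in $\mathcal L$. Step $t$ is forced exactly when $[t-z-1,t-1]$ contains a hit.

The initial run $u^z$ excludes hits in $[0,k-2z]$. A hit $s>0$ is followed by $u^z$, which excludes hits in $[s+z,s+k-z]$. A context in $\mathcal L$ would give two hits at distance $z$, so no such context occurs.

If $s>0$ is a hit, these exclusions show that $[s-k+2z,s-z]$ contains no hit. Hence the $k-4z$ steps in $[s-k+3z+1,s-z]$ are unforced, and they spell a word in $\mathcal L$. By successive conditioning, this has probability at most $\gamma_{\mathcal L}$. A union bound gives the claim. From $u^k$ there are also no hits at negative times. □

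Let $Q^{\mathcal L}\in\mathcal M_k$ be the law of the $n$ letters generated from the context $u^k$. Then

$$
R(Q^{\mathcal L}\|P)\le n(z+1)\ell(u)\gamma_{\mathcal L}.\tag{3}
$$

In particular, $\rho(\Gamma)\le(z+1)\ell(u)\gamma_{\mathcal L}$ for every cycle $\Gamma\subset\mathcal L$.

We now prove the theorem. Consider the condition

$$
|\xi-p/q|\ge c\,q^{-2-\varepsilon}\quad\text{for all integers }p\text{ and }q\ge1.\tag{4}
$$

Badly approximable numbers satisfy it with $\varepsilon=0$, and almost every number satisfies it for each $\varepsilon>0$ (Khinchin 1964).

*Upper bounds.* If $\xi\le0$, then $L^*=\ell(x_0)$. Apply (3) to the factors of the constant sequence $x_0$, with $z=1$ and any $u\ne x_0$.

If $\xi>0$, then $L^*$ is the value at $a$ of the least concave majorant of $\ell$, which decreases strictly on $[x_0,M]$. So there are letters $u<a\le v$ with $\ell(u)>\ell(v)$ and

$$
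L^*=(1-\alpha)\ell(u)+\alpha\ell(v),\qquad\alpha=\frac{a-u}{v-u}.
$$

Take a fraction $p/q\le1$ in $[\alpha,\alpha+1/k]$. Form the sequence whose $i$th letter is $v$ if $\lfloor(i+1)p/q\rfloor>\lfloor ip/q\rfloor$, and $u$ otherwise. Let $\mathcal L$ be its set of factors.

This set omits $u^z$ for $z=\lceil1/\alpha\rceil$. It has at most $q$ words of each length $j\le k$, each containing $v$ at most $j\alpha+2$ times. Hence $\gamma_{\mathcal L}\le Cqe^{-kL^*}$. Its length-$k$ words form a closed walk with mean at least $a$, which contains a cycle with mean at least $a$. Thus $\eta_k^*\le Cqe^{-kL^*}$.

For rational $\xi$, take $p/q=\alpha$. Under (4), $\alpha$ satisfies the same condition with another constant, so its continued-fraction denominators obey $q_{j+1}\le Cq_j^{1+\varepsilon}$. The convergents alternate around $\alpha$. The first one above $\alpha$ with $q\ge\sqrt k$ is within $1/k$ of $\alpha$ and has $q\le Ck^{(1+\varepsilon)^2/2}$.

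*Lower bounds.* We have $\ell(x)\le L^*-s(x-a)$ on $\Sigma$, with $s=0$ if $\xi\le0$ and some $s>0$ otherwise. Let $\Gamma$ be a cycle of size $q$ with $\mu(\Gamma)\ge a$. The arithmetic-geometric mean inequality gives

$$
\gamma:=G^k(\Gamma)\ge q\exp\{-kL^*+sk(\mu(\Gamma)-a)\}.\tag{5}
$$

Let $\kappa=\max_{w\in\Gamma}\sum_{j=0}^{k-1}P(W_{t+j}\in\Gamma\mid W_t=w)$. The number of visits to $\Gamma$ in $k$ successive contexts has mean $k\gamma$ and second moment at most $2k\gamma\kappa$. It is therefore positive with probability at least $k\gamma/(2\kappa)$. Using disjoint stretches of $2k$ letters, we get $\rho(\Gamma)\ge\gamma/(4\kappa)$.

Let $g<1$ be the largest letter probability. The $j$th term of $\kappa$ is at most $\min\{1,qg^j\}$, so $\kappa\le C\log(2q)$. If $q>k/2$, this gives $\rho(\Gamma)\ge c\sqrt k\,e^{-kL^*}$.

If $q\le k/2$, the $j$th term is at most $g^j$ for $j\le k/2$, because an overlap of $q$ letters determines the periodic continuation. Then $\kappa\le C$, so $\rho(\Gamma)\ge c\gamma\ge ce^{-kL^*}$. Finally, $\mu(\Gamma)-x_0$ is a fraction with denominator $q$. When $\xi>0$ satisfies (4), inequality (5) therefore gives

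$$
\gamma e^{kL^*}\ge q\exp(ckq^{-2-\varepsilon})\ge(ck)^{1/(2+\varepsilon)}.
$$

This proves all three cases. □

## 3 MAIN RESULTS

### 3.1 Exact Asymptotics of the Optimal Value

We now allow both classes of baselines, and set $L^*=\infty$ and $\ell(M)=\infty$ when $G$ is atomless. Let $\eta$ and $k\ge1$ depend on $n$, with

$$
\eta\to0,\qquad\liminf_n n\eta>0,\qquad L_n:=\frac{\log(1/\eta)}{k}\to L\in[0,\infty].\tag{6}
$$

The first two conditions are the tolerance assumptions in Theorem 1 of Blanchet, Dolan, and Lam (2014). They imply $\log(1/\eta)=O(\log n)$.

For $0<\lambda<\ell(M)$, let $b(\lambda)$ be the root of $I(b)=\lambda$ in $(0,M)$. For finite support and $\ell(M)\le\lambda<L^*$, put

$$
b(\lambda)=\max\Big\{\mu(H):\int\ell\,dH\ge\lambda\Big\}.
$$

The function $b$ is continuous on $(0,L^*)$. It exceeds $a$ on $(I(a),L^*)$. In the second range, this is seen by mixing a maximizer in the definition of $L^*$ with a small mass at $M$.

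When $L=\infty$ we need a tail condition:

$$
\text{for each }\varepsilon>0,\qquad G\big([(1-\varepsilon)b(\lambda),\infty)\big)\ge e^{-\lambda}\quad\text{for all large }\lambda.\tag{7}
$$

It holds for normal and centered gamma laws, and for every atomless $G$ with $M<\infty$.

**Theorem 3** Assume (6).

1. If $L\le I(a)$, then $V_n(k,\eta)\sim\eta/I(a)$.
2. Suppose that $I(a)<L<L^*$, or that $L=\infty$ and $G$ is atomless and satisfies (7). Then
$$
V_n(k,\eta)\sim\frac{b(L_n)}{a}\cdot\frac{\eta}{L_n}.
$$

**Theorem 4** Assume (6) with $L=\infty$, and let $G$ be atomless and satisfy (7). Then

$$
V_n^{\rm st}(k,\eta)\sim\max\Big\{1,\ \frac{b(L_n)}a-1\Big\}\frac{\eta}{L_n}.
$$

For the standard normal law, $b(\lambda)=\sqrt{2\lambda}$, and Theorem 3 applied along subsequences gives (1). Since $I(x)/x$ increases strictly and $V_n$ is monotone in $k$, Theorem 3 also shows that $V_n\sim\eta/I(a)$ holds *only if* $L\le I(a)$.

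For an atomless baseline with $M<\infty$ and fixed $k$, the two theorems read

$$
V_n\sim\frac Ma\cdot\frac{k\eta}{\log(1/\eta)},\qquad V_n^{\rm st}\sim\max\Big\{1,\frac Ma-1\Big\}\frac{k\eta}{\log(1/\eta)}.
$$

Each step of memory thus adds the same amount to the worst case.

The idea behind Theorem 3 is that a feasible chain can differ appreciably from $G$ only on contexts of total baseline probability about $\eta$. Staying among such contexts costs at least about $L_n$ per step. At that price the walk can move at speed $b(L_n)$, and it must do so for a fraction $a/b(L_n)$ of the horizon.

### 3.2 The Upper Bound in Theorem 3

The next lemma is the two-point estimate underlying Theorem 1 of Blanchet, Dolan, and Lam (2014). We will apply it to a subset of $A_n$ that has smaller baseline probability.

**Lemma 2** Suppose that $R(Q_n\|P_n)\le r_n$ and $P_n(E_n)\le e^{-s_n}$, where $\liminf r_n>0$ and $s_n\to\infty$. Then $Q_n(E_n)\le(1+o(1))r_n/s_n$.

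*Proof.* With $x=Q_n(E_n)$, data processing gives $r_n\ge x(s_n+\log x-1)$. If $x\ge r_n/s_n$, then $|\log x|=o(s_n)$. □

Since $P(A_n)\le e^{-nI(a)}$, this proves the upper bound in part 1. From now on $L>I(a)$, so $k=O(\log n)$.

Fix a small $\varepsilon>0$ and a feasible $Q$. Let $B$ be the set of contexts of cost greater than $\varepsilon$, and put $\gamma=G^k(B)$. Call a time $t\in(k,n]$ *active* if $W_t\in B$, and call all other times in $[1,n]$ *inactive*. Let $N$ count the active times. The estimates below are uniform in $Q$.

**Lemma 3** For $k\le n/2$ and every real $\lambda$,

$$
\log E_Pe^{\lambda N}\le\frac{n-k}{k}\,\gamma\,(e^{k\lambda}-1),\qquad\text{and}\qquad\gamma\le4(k+1/\varepsilon)\eta.
$$

*Proof.* Split $N$ into $k$ counts according to $t$ modulo $k$. Each count involves disjoint contexts, so it is binomial under $P$. Hölder's inequality gives $E_Pe^{\lambda N}\le(1+\gamma(e^{k\lambda}-1))^{(n-k)/k}$, which proves the first claim.

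The chain rule gives $E_QN\le n\eta/\varepsilon$. Applying (2) to $f=-N/k$ then yields $(1-e^{-1})(n-k)\gamma\le n\eta(k+1/\varepsilon)$. □

Put $\delta=2\sqrt\varepsilon+\psi(\sqrt\varepsilon)/\sqrt\varepsilon$, which tends to zero with $\varepsilon$. Let $Y_t$ be $X_t$ clipped to $[-D,D]$, where $D=n^{1/4}$. At an inactive time $t>k$, inequality (2) applied to $\sqrt\varepsilon\,Y_t$ bounds the conditional $Q$-mean of $Y_t$ by $\delta-\sqrt\varepsilon+o(1)$. Since $kD=o(n)$, Azuma's inequality gives

$$
Q(F)\le e^{-c\sqrt n},\qquad F=\Big\{\sum_{t\text{ inactive}}Y_t>\delta n\Big\}.\tag{8}
$$

This is negligible compared with the value claimed in the theorem.

*Case 1: $G$ is atomless, or $L\le\ell(M)$.* Put $\lambda=(1-\varepsilon)L_n$ and $b=b(\lambda)$, taking $\varepsilon$ small enough that $b>a$ for large $n$. Let $\theta$ be the tilt parameter with mean $b$, so that $\theta b-\psi(\theta)=\lambda$. Then $\theta$ is bounded away from zero, and $b\le a\lambda/I(a)=O(\log n)$.

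On $A_n\setminus F$ we have

$$
T:=\sum_{t\text{ active}}X_t+\sum_{t\text{ inactive}}(X_t-D)^+\ge(a-\delta)n.\tag{9}
$$

Whether $t$ is active is determined by the past. Successive conditioning therefore gives

$$
E_Pe^{\theta T-\psi(\theta)N}\le\big(1+e^{\psi(\theta)-\theta D}\big)^n\le\big(1+e^{-\theta(D-b)}\big)^n\to1.
$$

Lemma 3 gives

$$
\log E_Pe^{\lambda N}\le Cn\eta^{\varepsilon}=o(n).\tag{10}
$$

With $\beta=\lambda/(\theta b)\in(0,1)$, we have the identity

$$
\beta\big(\theta T-\psi(\theta)N\big)+(1-\beta)\lambda N=\lambda T/b.
$$

Hölder's inequality now gives $E_Pe^{\lambda T/b}\le e^{o(n)}$. Hence

$$
P(A_n\setminus F)\le\exp\{-(a-\delta)n\lambda/b+o(n)\}.
$$

Apply Lemma 2 and (8), use $b(\lambda)\le b(L_n)+o(1)$, and let $\varepsilon\to0$.

*Case 2: $G$ has finite support and $\ell(M)<L<L^*$.* Here $k\to\infty$. Every $w\in B$ has probability at most $\gamma\le e^{-k(L-o(1))}$. By the definition of $b$, its average letter is at most $b(L)+o(1)$.

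Let $t_1$ be the last active time, and $t_{j+1}$ the last active time strictly before $t_j-k$. The blocks $[t_j-k,t_j]$ are disjoint and cover all active times. Each begins with a word in $B$. Their union $U$ has only $e^{o(n)}$ possible values, since it is determined by at most $n/k$ points. Moreover, for each possible value $U_0$,

$$
\sum_{t\in U}X_t\le b(L)|U|+o(n),\qquad P(U=U_0)\le\gamma^{|U_0|/(k+1)}.
$$

Let $F'=\{\sum_{t\notin U}X_t>\delta n\}$. The letters are bounded, so the argument for (8) shows that, for fixed $U_0$, the sum over inactive times outside $U_0$ exceeds $\delta n$ with probability at most $e^{-cn}$. A union bound gives $Q(F')\le e^{-cn+o(n)}$.

On $A_n\setminus F'$ we have $|U|\ge(a-\delta)n/b(L)-o(n)$. Therefore

$$
P(A_n\setminus F')\le\exp\{-(a-\delta)nL/b(L)+o(n)\}.
$$

Apply Lemma 2 and let $\varepsilon\to0$. □

### 3.3 The Lower Bound for Finite $L$

Assume first that $I(a)<L<L^*$. We build one kernel with two modes of behavior. The first is nearly the baseline. The second runs at high speed for a controlled time and then switches to the first.

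*Step 1: a letter distribution.* Fix $b_0\in(a,b(L))$. We claim that, for $L'>L$ close to $L$, it suffices to treat a finitely supported $G$ that admits a law $H$ with

$$
\mu(H)>b_0,\qquad R(H\|G)\le L'\le\int\ell\,dH.\tag{11}
$$

Let $H_0$ be a tilt with mean in $(b_0,b(L))$, so that $R(H_0\|G)<L$.

If $G$ has finite support, some law has mean at least $b(L)$ and $\ell$-average at least $L$. Mixing in a little of a least likely letter gives $H_1$ with $\mu(H_1)>b_0$ and $\int\ell\,dH_1>L$. Let $H$ be the first point on the segment from $H_0$ to $H_1$ with $\int\ell\,dH\ge L'$. Either $H=H_0$, or $R(H\|G)\le\int\ell\,dH=L'$. In both cases (11) holds.

If $G$ is atomless, condition $H_0$ on a bounded interval so large that its mean remains above $b_0$ and its divergence below $L$. Partition $\mathbb R$ into finitely many intervals of positive $G$-mass at most $e^{-L'}$, and map each interval to its conditional $G$-mean. For a fine enough partition, the images of the two laws satisfy (11), by data processing.

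A chain on these finitely many letters lifts to $\mathbb R$ by drawing from $G$ conditioned on the corresponding interval. Lifting preserves the order and the divergence, and changes the sum by $o(n)$ in probability. This is harmless, because the construction below exceeds $na$ by a linear margin.

*Step 2: the fast mode.* Put $\tau=a/b_0<1$ and fix a large integer $m$. We write $o_m(1)$ for terms that vanish as $m\to\infty$. By (11), $\int\ell\,dH-L'$ lies between zero and the entropy of $H$. We can therefore choose a set $\mathcal Y\subset\Sigma^m$ of words with a common empirical law $H+o_m(1)$ such that

$$
G^m(\mathcal Y)=e^{-m(L'+o_m(1))}.
$$

Fix two distinct letters $u,v$. A *frame of stage* $j\in\{1,\dots,m\}$ is a word

$$
u^{m+j}\,v\,y_1\,v\,y_2\,v\cdots y_m\,v,\qquad y_i\in\mathcal Y.
$$

It has $m^2+O(m)$ letters, whose sum is $m^2(\mu(H)+o_m(1))$. We call the prefix $u^{m+j}v$ its *header*.

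The source starts in stage 1. Its first $k$ letters are a fixed suffix of a concatenation of stage-1 frames. It then repeats the following operation. It advances one stage with probability $s=m^3/(\tau n)$, and emits a frame of the current stage with independent uniform $y_i$. On reaching stage $m+1$ it instead emits $u^z$, where $z=2m+1$, and stops.

Before the final run, runs of more than $m$ letters $u$ occur only in headers. The last completed header and the letters after it determine the conditional law of the next letter. They occupy a bounded number of positions, whereas $k\to\infty$. So the source is Markov of order $k$.

Let $\mathcal L$ consist of all factors of concatenations of frames with nondecreasing stages. Every context used by the source lies in $\mathcal L$, and $u^z\notin\mathcal L$. Define $K$ by the source's rule on the contexts it uses, and by the guard kernel elsewhere. By Lemma 1, neither $Q^{\mathcal L}$ nor the chain after the source stops ever enters $\mathcal L$. Thus $Q^{\mathcal L}$ has kernel $K$. So does the law $Q_1$ of the source followed by the guard.

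*Step 3: the cost of avoiding the fast mode.* In a word of $\mathcal L$ of length $k-4z$, the frame boundaries and stages have only polynomially many arrangements in $k$, because the stages are nondecreasing. Each arrangement contains at least $(k-4z)/(m^2+3m+1)-2$ complete frames. Each complete frame contributes a factor at most $G^m(\mathcal Y)^m$ to the probability. Consequently

$$
\gamma_{\mathcal L}\le\exp\{-k(L'-o_m(1))+o(k)\}.
$$

For large $m$ this is $o(\eta)$, since $L'>L$. By (3), $R(Q^{\mathcal L}\|P)=o(n\eta)$.

*Step 4: the cost and effect of the fast mode.* The number of frames, plus one, is a sum of $m$ independent geometric variables. Its mean is $\tau n/m^2$, and its variance is at most $1/m$ times its squared mean.

The uniform law on $\mathcal Y$ is $G^m$ conditioned on $\mathcal Y$. The stage decisions contribute nonpositive terms to the log-likelihood ratio, so each frame contributes at most $-m\log G^m(\mathcal Y)+O(m)$. The initial word and final run contribute $O(k)$. The guard has expected cost $o(n)$ by Lemma 1. Costs are nonnegative, so running the source to completion can only increase their total. The chain rule and optional stopping give

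$$
R(Q_1\|P)\le n(\tau L'+o_m(1))+o(n).
$$

Recall that $\tau<1$ and $\tau\mu(H)>a$. By Chebyshev's inequality, with probability $1-o_m(1)$ the source stops before time $n$ with a sum exceeding $na$ by a linear margin. The later letters sum to $o(n)$ in probability, since all but $o(n)$ of them in expectation are drawn from $G$. Hence $Q_1(A_n)\ge1-o_m(1)-o(1)$.

Fix $\varepsilon>0$ and put $\zeta=\eta/(\tau L'+\varepsilon)$. The mixture $(1-\zeta)Q^{\mathcal L}+\zeta Q_1$ belongs to $\mathcal M_k$, because its components share a kernel. By convexity it is feasible for large $m$ and $n$. Let $n\to\infty$ and then $m\to\infty$. Finally let $\varepsilon\to0$, $L'\downarrow L$ and $b_0\uparrow b(L)$. We obtain

$$
\liminf_n\frac{V_n}{\eta}\ge\frac{b(L)}{aL}.
$$

If $L\le I(a)$, apply this bound to the smaller order $\lfloor\log(1/\eta)/\lambda\rfloor$ and let $\lambda\downarrow I(a)$. This completes part 1. □

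### 3.4 The Lower Bounds for $L=\infty$

Fix a small $\varepsilon>0$. Put $b_n=b(L_n)$, $m=\lceil\varepsilon^{-3}\rceil$ and $p=(\varepsilon\eta)^{1/k}\le e^{-L_n}$. By (7) and atomlessness, there is a set $E\subset[(1-\varepsilon)b_n,\infty)$ with $G(E)=p$. Split it into sets $E_1,\dots,E_m$ of equal mass, and put $E_{m+1}=E^c$. Given $\tau>0$ and $0\le r\le p/m$, define a kernel by three rules.

1. If the context lies in $E^k$ and its last letter is in $E_j$, draw from $G(\cdot\mid E_{j+1})$ with probability $m/(\tau n)$, and from $G(\cdot\mid E_j)$ otherwise.
2. If the first letter of the context is outside $E$ and the other $k-1$ are in $E$, draw from $G(\cdot\mid E_1)$ with probability $r$, and from $G(\cdot\mid E^c)$ otherwise.
3. In all other cases, draw from $G$.

Bounding the densities shows that rule 1 costs at most $\log(m/p)=L_n+O(1)$, and rule 2 at most $-\log(1-p)\le2p$. After a letter outside $E$, the next $k-1$ letters are drawn from $G$. So rule 2 is used at a given step with probability at most $p^{k-1}$, and its expected cost per step is at most $2\varepsilon\eta$.

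An *excursion* is a maximal run of steps using rule 1. Its length is a sum of $m$ independent geometric variables with total mean $\tau n$. Call it *good* if its length is within $\varepsilon\tau n$ of this mean. By Chebyshev's inequality, this has probability at least $1-\varepsilon$.

Take $\tau=(1+3\varepsilon)a/b_n$. Then $\tau n\to\infty$, $\tau L_n$ is bounded away from zero, and $(1+\varepsilon)\tau<1$ for large $n$. The letters of a good excursion, apart from the last, sum to at least

$$
(1-\varepsilon)^2(1+3\varepsilon)an-O(\log n)\ge(1+\varepsilon/2)an.
$$

Letters drawn from some $G(\cdot\mid E_j)$ with $j\le m$ are positive. For every other draw, the conditional expectation of $e^{-\theta X_t}$ is at most $e^{\psi(-\theta)}/(1-p)$. Chernoff's bound with small $\theta>0$ shows that these other draws sum to less than $-\varepsilon an/2$ with probability at most $e^{-cn}$. Outside that event, $A_n$ occurs whenever $[1,n]$ contains a good excursion.

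*Theorem 3.* Take $r=0$. Let $Q_0$ and $Q_1$ be the laws of the $n$ letters generated from contexts in $(E^c)^k$ and $E_1^k$, respectively. Then

$$
R(Q_0\|P)\le2\varepsilon n\eta,\qquad R(Q_1\|P)\le(1+o(1))\tau nL_n,\qquad Q_1(A_n)\ge1-\varepsilon-o(1).
$$

The mixture with weight $(1-3\varepsilon)\eta/(\tau L_n)$ on $Q_1$ is feasible for large $n$. Letting $\varepsilon\to0$ completes the proof of Theorem 3. □

*Theorem 4.* Choose $r$ so that

$$
rp^{k-1}=\omega:=\frac{(1-3\varepsilon)\eta}{\tau nL_n}.
$$

Then $r=o(p)$ and $n\omega\to0$. The kernel depends on the context only through a finite partition, so it has a stationary version.

In that version, an excursion begins at a given time with probability $\omega\,Q(X_1\notin E)$. The fraction of steps using rule 1 is thus at most $\omega\tau n=o(1)$, and $Q(X_1\notin E)\to1$. The mean cost is at most $2\varepsilon\eta+\omega\tau n(L_n+O(1))<\eta$, so the chain is feasible.

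For $1\le t\le(1-(1+\varepsilon)\tau)n$, consider the event that a good excursion begins at $t$ and no later one begins by time $n$. These events are disjoint. Each has probability at least $(1-\varepsilon-o(1))\omega(1-n\omega)$. Therefore

$$
V_n^{\rm st}\ge(1-4\varepsilon-o(1))\Big(\frac1\tau-1-\varepsilon\Big)\frac{\eta}{L_n}.
$$

As $\varepsilon\to0$, this gives the term $b_n/a-1$.

For the term $1$, use the same stationary construction with $\tau=1/\varepsilon$. There are $((1-\varepsilon)\tau-1)n-O(1)$ starting times from which a good excursion puts all of $X_1,\dots,X_n$ in $E$. The corresponding events are disjoint and imply $A_n$, since $(1-\varepsilon)b_n\ge a$. Hence $V_n^{\rm st}\ge(1-O(\varepsilon))\eta/L_n$. □

### 3.5 The Upper Bound in Theorem 4

If $M=\infty$, then $b(L_n)\to\infty$ and Theorem 3 gives the bound. Suppose that $M<\infty$. Let $Q$ be stationary and feasible, and extend it to all integer times. Its mean cost is at most $n\eta/(n-k)\sim\eta$. We use $B,N,F,\delta$ from Section 3.2, and put $i=\lceil\delta n\rceil$.

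Let $h(w)$ be the probability that the chain started from $w$ has at least $i$ contexts in $B$ among its first $n$. Set $B'=\{h>\delta^2\}$. Since $Q(W_1\in B)\le2\eta/\varepsilon$, two applications of Markov's inequality give $Q(W_1\in B')\le C\eta$. Applying (2) to $-\mathbf 1_{B'}$ and the law of one context gives $G^k(B')\le Ck\eta$.

Define $f(j)=Q(W_1,\dots,W_j\in B')$. For $j=i$, the baseline probability of this event is at most $(Ck\eta)^{\lfloor i/k\rfloor}=e^{-iL_n(1-o(1))}$. The letters involved have divergence at most $(1+o(1))i\eta$. By Lemma 2,

$$
f(i)\le(1+o(1))\,\eta/L_n.\tag{12}
$$

We next show that $A_n$ essentially requires one long stay in $B'$. By (10) and Lemma 2, $Q(N\ge i)\le2\eta/(\delta L_n)$ for large $n$. On this event let $T_1$ be the $i$th active time, and $T_2$ the first $t\ge T_1$ with $W_t\notin B'$. By the strong Markov property, the probability that $N\ge i$ and $[T_2,n]$ contains at least $i$ active times is at most $2\delta\eta/L_n$.

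On $A_n\setminus F$, inequality (9) gives $N\ge(a-\delta)n/M$ for large $n$. Outside the event just bounded, $[1,n]$ must then contain

$$
j=\lfloor(a-\delta)n/M\rfloor-2i
$$

consecutive times whose contexts lie in $B'$. For small $\varepsilon$ we have $j>i$. Decomposing according to the first time at which such a run begins, we obtain

$$
Q(A_n)\le f(j)+(n-j)\big(f(j)-f(j+1)\big)+(2\delta+o(1))\,\eta/L_n.
$$

By stationarity, $f(j)-f(j+1)=Q(W_0\notin B',\,W_1,\dots,W_j\in B')$, which is nonincreasing in $j$. It is therefore at most $(f(i)-f(j))/(j-i)$. It follows that

$$
Q(A_n)\le\max\Big\{1,\frac{n-j}{j-i}\Big\}f(i)+(2\delta+o(1))\,\eta/L_n.
$$

Use (12), and let $n\to\infty$ and then $\varepsilon\to0$. The ratio $(n-j)/(j-i)$ tends to $M/a-1$, and $b(L_n)\to M$. This proves Theorem 4. □

We have not determined the stationary constant for finite $L$, or the value up to a factor $1+o(1)$ for finite support and $L\ge L^*$.

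## 4 A NUMERICAL EXAMPLE

The first experiment of Blanchet, Dolan, and Lam (2014) uses a Binomial$(10,1/2)$ baseline, level $8$ before centering, and $\eta=0.05$. The baseline rate is about $1.927$, and the i.i.d. worst case decays exponentially.

For $k=1$ we have $\rho(\Gamma)=-\log(1-G(\Gamma))$. Theorem 1 then gives

$$
\eta_1^*=-\log(1-2^{-10})\approx0.00098.
$$

The tolerance in that experiment is about fifty times this threshold.

To see the effect directly, consider the stationary first-order chain that emits $10$ forever with probability $0.007$, and otherwise emits independent baseline letters conditioned to differ from $10$. Its mean cost is at most $0.007\log1024+0.00098<0.05$. Hence $V_n(1,0.05)\ge0.007$ for every $n$. By Lemma 2, the worst case under arbitrary dependence is at most $0.026+o(1)$. In this example, one step of memory brings the worst case asymptotically within a factor of four of the unconstrained one.
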